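# Asynchronous Adaptive Gradient Tracking for Decision-dependent Distributions with Unknown Spillovers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks what asynchronous adaptive gradient tracking can achieve when each agent's data also react to the decisions of other agents and to past decisions. Private probes then learn the wrong distribution map. We show that it suffices to drop the probes and let each agent regress its own samples on its own decisions. For non-convex objectives over directed graphs and Lipschitz spillovers of any strength, the resulting method, PASYAGT, has rate $\mathcal O(\ln K/\sqrt K)$. With a second sample and a gradient perturbation the rate is $\mathcal O(1/\sqrt K)$, which is optimal when every deployed decision counts. If the spillover is bounded by the power $\alpha$ of the disagreement, the unperturbed method is guaranteed to converge exactly when $\alpha>1/2$.**

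***Index Terms*—Decision-dependent distributions, spillovers, gradient tracking, asynchrony, least squares.**

## I. Introduction

Distributed stochastic optimization with decision-dependent distributions models agents that seek a common decision, such as a price or a classifier, whose deployment changes their data [1]–[4]. The problem is

$$\min_{x\in\mathbb R^d}F(x):=\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}[\ell_i(x;\xi)].\tag{1}$$

Deng, Gao and Liu [1] study (1) for $\xi=A_ix+\zeta$ with unknown $A_i$. Their method, DASYAGT, combines asynchronous gradient tracking [6], [7] with the probing scheme of Narang et al. [5]. The active agent perturbs its decision, draws a second sample, and learns $A_i$ from the difference. They report the rate $\mathcal O(\ln K/\sqrt K)$.

Problem (1) describes the data only when all agents deploy the same decision, which asynchronous agents generally do not. The analysis in [1] fills this gap by letting each agent's data depend on its own current decision alone. This excludes, for example, customers who compare the prices of two stores. We ask: *can the agents solve (1) without knowing how the data behave away from consensus, and without coordinating their experiments?*

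Two lines of work are closest. The first estimates distribution maps. Narang et al. [5] allow cross effects, but use simultaneous probes that all players observe. For one agent and nonlinear maps, Izzo et al. [8], [9] estimate the map from past iterates. In [9] they perturb the gradient and obtain the rate $\tilde{\mathcal O}(K^{-1/5})$, up to an estimation error, for data that react gradually. Hamaguchi et al. [10] weaken the assumptions of [8] by returning to probes.

The second line concerns sellers who omit their rivals' prices from a regression. It shows that correlated prices make the fitted slope absorb cross effects and can lead to cooperative prices [11]–[15]. We borrow this observation.

Our point is that gradient tracking creates the required correlation by itself. With step size $\gamma$, the agents disagree by $\mathcal O(\gamma)$, while sampling noise moves them *together* by at least order $\sqrt\gamma$. A spillover of size $\gamma^\alpha$ therefore biases the fitted slope by at most order $\gamma^{\alpha-1/2}$. The contributions are the following.

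- We propose the passive method PASYAGT and bound its error under unknown, nonlinear and history-dependent spillovers (Theorem 1). In the Lipschitz case it has the rate reported in [1] with no probe, no second sample and no injected noise. A variant removes the logarithm. We know of no earlier rate for non-convex (1) with unknown spillovers between agents.
- We prove that private probing fails under a linear spillover, that the exponent $1/2$ and the bias order are sharp, and that $1/\sqrt K$ is optimal (Theorems 2–4).

Section II states the method and assumptions, Section III proves convergence, Section IV gives the lower bounds, and Section V concludes. Two proofs are deferred to the Appendix.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf x_k=(x_{i,k})_i$ for the deployed decisions, and

$$\mathcal R_K:=\frac1K\sum_{k=1}^K\mathbf E\Big[\max_i\|\nabla F(x_{i,k})\|^2\Big].\tag{2}$$

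Positive constants $c,C$ may change between lines. They depend only on the dimensions, the quantities in the assumptions, $F(0)-\inf F$ and $\max_i\|\nabla f_i(0)\|$. They do not depend on $K$, $\gamma$, the parameter $\theta$ below, or the particular schedule.

## II. PASYAGT

For $B\in\mathbb R^{p\times d}$, the adaptive gradient is
$$G_i(x,\xi,B):=\nabla_x\ell_i(x;\xi)+B^\intercal\nabla_\xi\ell_i(x;\xi).$$

**Algorithm 1** Passive ASYnchronous Adaptive Gradient Tracking (PASYAGT)

**Require:** step size $\gamma$; weights $\mathbf W=[w_{ij}]$ and $\mathbf M=[m_{ij}]$; compact convex sets $\mathcal A_i$; estimates $A_{i,0}=\hat A_i\in\mathcal A_i$. All other variables are zero at times $k\le0$.

For $k=0,\dots,K-1$:

1. Agent $i=i_k$ wakes for the $t$-th time, holding messages with time stamps $\tau_{ij,k}$.
2. Set $v_{i,k+1}=x_{i,k}-\gamma z_{i,k}$ and deploy $x_{i,k+1}=w_{ii}v_{i,k+1}+\sum_{j\ne i}w_{ij}v_{j,\tau_{ij,k}}$.
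3. Set $A_{i,k+1}=(1-\gamma)A_{i,k}+\gamma\hat A_i$.
4. Observe $\xi_k$ and set $g_{i,k+1}=G_i(x_{i,k+1},\xi_k,A_{i,k+1})+u_k$.
5. Set $z^+=z_{i,k}+\sum_{j\ne i}(\rho_{ij,\tau_{ij,k}}-\tilde\rho_{ij,k})+g_{i,k+1}-g_{i,k}$ and $z_{i,k+1}=m_{ii}z^+$. For $j\ne i$, set $\rho_{ji,k+1}=\rho_{ji,k}+m_{ji}z^+$ and $\tilde\rho_{ij,k+1}=\rho_{ij,\tau_{ij,k}}$.
6. Record $(x_{i,k+1},q_k)$. If $t\in\{2,4,8,\dots\}$, *refit*: regress $q$ on $x$ by least squares with an intercept, over the *epoch* of wake-ups $t/2+1,\dots,t$. If the slope is unique, replace $\hat A_i$ by its projection onto $\mathcal A_i$.

All other variables keep their values.

The *basic method* has $q_k=\xi_k$ and $u_k=0$. We also consider two options.

- **(S)** $q_k$ is a second sample, drawn at the same decisions as $\xi_k$.
- **(N)** $u_k\sim\mathcal N(0,\theta_t\mathbf I)$ independently, where $\theta_t:=\theta\sqrt{K/t}$ and $\theta\ge1$.

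Without (N), put $\theta_t=\theta=1$. Steps 2 and 5 are the communication steps of [1], [6], [7], and nothing else is transmitted. Option (N) follows the gradient perturbation of [9], with the decay rate of exploration used in [16].

**Assumption 1** (Weight matrices and network). $\mathbf W$ is row-stochastic, $\mathbf M$ is column-stochastic, and both have positive diagonals. The graphs of $\mathbf W$ and $\mathbf M^\intercal$ contain spanning trees with a common root.

**Assumption 2** (Asynchronous model). The schedule is deterministic and defined for all $k\ge0$. Every agent wakes in any $T$ consecutive iterations. The stamps are nondecreasing, and $k-D\le\tau_{ij,k}\le k$.

Random schedules that are independent of the samples and perturbations are covered by conditioning.

**Assumption 3** (Distribution map). $\mathcal D_i(x)$ is the law of $A_ix+\zeta$, where $A_i\in\mathcal A_i$ and $\zeta\sim\mathcal P_i$ has a finite fourth moment. A sample drawn by agent $i$ in iteration $k$ equals

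$$A_ix_{i,k+1}+\zeta+S_k(\mathbf x_0,\dots,\mathbf x_{k+1},\zeta),\tag{3}$$

with a fresh independent $\zeta\sim\mathcal P_i$. For some $\beta\ge0$, $\varrho\in(0,1)$ and $\alpha\in(0,1]$, the unknown measurable *spillover* $S_k$ satisfies

$$\mathbf E_\zeta\|S_k\|^2\le\beta\Big(\sum_{l=0}^{k+1}\varrho^{k+1-l}\max_j\|x_{j,l}-x_{i,k+1}\|^2\Big)^\alpha.\tag{4}$$

The model of [1] is $\beta=0$. Linear cross effects $\xi=\sum_jA_{ij}x_j+\zeta$ satisfy (4) with $\alpha=1$ and $A_i=\sum_jA_{ij}$. Linear effects of past decisions that fade geometrically are covered in the same way. The constant $\beta$ need not be small, and spillovers need not follow the communication graph.

Let $b_i(x):=\mathbf E_{\xi\sim\mathcal D_i(x)}\nabla_\xi\ell_i(x;\xi)$ and
$$H_i(x,B):=\mathbf E_{\xi\sim\mathcal D_i(x)}G_i(x,\xi,B)=\nabla f_i(x)+(B-A_i)^\intercal b_i(x).$$
For $\mathbf B=(B_i)_i$, put $H(x,\mathbf B):=\sum_iH_i(x,B_i)$.

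**Assumption 4** (Objective function and gradient). Each $\nabla_{x,\xi}\ell_i$ is Lipschitz, and $F$ is bounded below. There are $\mu,\delta>0$ such that, for all $x$ and $\mathbf B\in\prod_i\mathcal A_i$,

$$\|b_i(x)\|\le\delta(1+\|\nabla F(x)\|),\qquad\langle\nabla F(x),H(x,\mathbf B)\rangle\ge\mu\|\nabla F(x)\|^2-\delta.\tag{5}$$

Condition (5) is automatic when the $b_i$ are bounded. Assumption 4 makes $G_i$ Lipschitz in $(x,\xi)$ and $H_i,b_i,\nabla F$ Lipschitz in $x$, uniformly over $\mathcal A_i$.

**Assumption 5** (Gradient noise; not needed with (N)). There are $\Sigma_i\succeq0$ with $\sum_i\Sigma_i\succ0$ and $\operatorname{Cov}_{\xi\sim\mathcal D_i(x)}G_i(x,\xi,B)\succeq\Sigma_i$ for all $x$ and $B\in\mathcal A_i$.

Individual agents may thus have degenerate noise or none. The example $\ell_i=\xi x$, $\xi=20x+\zeta$ of [1] satisfies Assumptions 4 and 5 with $\mathcal A_i=[0,R]$ for any $R\ge20$. Compared with [1], we additionally use joint smoothness, fourth moments and the known sets $\mathcal A_i$.

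## III. Convergence of PASYAGT

Throughout this section, Assumptions 1–4 hold, Assumption 5 holds unless (N) is used, and
$$1/K\le\gamma\le\bar\gamma,\qquad\gamma^2\theta_1\le1,$$
where $\bar\gamma$ is a sufficiently small constant. Write $z_k:=z_{i_k,k}$ and $\mathbf A_k:=(A_{i,k})_i$. We start from the known augmented system, in which virtual agents store delayed messages.

**Lemma 1** ([7, Sec. V-A, Lemmas 1 and 2]; restated in [1, Sec. III]). *Steps 2 and 5 can be written as*
$$\mathbf h_{k+1}=\hat{\mathbf W}_k(\mathbf h_k-\gamma\mathbf e_{i_k}z_k^\intercal),\qquad\hat{\mathbf z}_{k+1}=\hat{\mathbf M}_k\hat{\mathbf z}_k+\mathbf P_k\mathbf e_{i_k}(g_{i_k,k+1}-g_{i_k,k})^\intercal.$$
*The first $n$ rows of $\mathbf h_k$ and $\hat{\mathbf z}_k$ are the $x_{i,k}$ and $z_{i,k}$. The matrix $\hat{\mathbf W}_k$ is row-stochastic, $\hat{\mathbf M}_k$ and $\mathbf P_k$ are column-stochastic, and all depend only on the weights and schedule. There are constants $\kappa,\eta\in(0,1)$ and stochastic vectors $\psi_k,\phi_k$, with entries at least $\eta$ at each common root, such that for $k\ge l$,*
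$$\|\hat{\mathbf W}_k\cdots\hat{\mathbf W}_l-\mathbf 1\psi_l^\intercal\|+\|\hat{\mathbf M}_k\cdots\hat{\mathbf M}_l-\phi_k\mathbf 1^\intercal\|\le C\kappa^{k-l}.$$

Put $\bar\psi_k:=\psi_{i_k,k}$, $\bar\phi_k:=\phi_{i_k,k-1}$ with $\bar\phi_0:=1$, and $a_k:=\bar\psi_k\bar\phi_k\in[0,1]$. Then $a_k\ge\eta^2$ at least once in any $T$ consecutive iterations. With $x_k^\psi:=-\gamma\sum_{l<k}\bar\psi_lz_l$, unrolling the recursions gives

$$\|x_{i,k}-x_k^\psi\|\le C\gamma\sum_{l<k}\kappa^{k-l}\|z_l\|,\tag{6}$$

$$z_k=\mathcal Z_k[g]:=\bar\phi_k\sum_ig_{i,k}+\sum_{l<k}c_{k,l}(g_{i_l,l+1}-g_{i_l,l}),\tag{7}$$

where the $c_{k,l}$ are deterministic and $|c_{k,l}|\le C\kappa^{k-l}$.

We next separate the noise. Let $\mathcal F_k$ be the history before iteration $k$. It determines $\mathbf x_{k+1}$ and $\mathbf A_{k+1}$. For $i=i_k$, let $\zeta_k$ be the variable $\zeta$ in $\xi_k$, and set
$$\epsilon_k:=G_i(x_{i,k+1},A_ix_{i,k+1}+\zeta_k,A_{i,k+1})-H_i(x_{i,k+1},A_{i,k+1})+u_k.$$
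The $t$-th wake-up satisfies $t\le k+1\le Tt$. Taking $\Sigma_i=\mathbf I$ under (N), we therefore have

$$\mathbf E[\epsilon_k|\mathcal F_k]=0,\quad\mathbf E[\epsilon_k\epsilon_k^\intercal|\mathcal F_k]\succeq\theta_{k+1}\Sigma_{i_k},\quad\mathbf E[\|\epsilon_k\|^4|\mathcal F_k]\le C\theta_{k+1}^2.\tag{8}$$

Let $g^\epsilon_{i,k}:=\epsilon_l$, where $l<k$ is the last wake-up of agent $i$, and $g^\epsilon_{i,k}:=0$ if there is none. Put $g^\circ:=g-g^\epsilon$. Each $\epsilon_l$ is held for at most $T$ iterations, so (7) gives
$$\mathcal Z_k[g^\epsilon]=\sum_{l<k}c'_{k,l}\epsilon_l,\qquad|c'_{k,l}|\le C\kappa^{k-l}.$$
The total weight of sample $l$ is the bounded deterministic number $\Gamma_l:=\sum_{k>l}\bar\psi_kc'_{k,l}$. Define an adapted sequence by $y_0=0$ and

$$\begin{aligned}y_{k+1}&:=y_k-\gamma\big(\bar\psi_k\mathcal Z_k[g^\circ]+\Gamma_k\epsilon_k\big)\\&\phantom{:}=y_k-\gamma\big(a_kH(y_k,\mathbf A_k)+\bar\psi_kr_k+\Gamma_k\epsilon_k\big),\end{aligned}\tag{9}$$

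where $r_k:=\mathcal Z_k[g^\circ]-\bar\phi_kH(y_k,\mathbf A_k)$. With $e_k:=\max_i\|x_{i,k}-y_k\|$, set

$$\mathsf Q_k:=\sum_{l<k}\mathbf E\|\nabla F(y_l)\|^2,\qquad\mathsf X_k:=\sum_{l<k}\mathbf E\big[\|y_{l+1}-y_l\|^2+e_{l+1}^2\big],$$
$$\mathsf R_k:=\sum_{l<k}\mathbf E\|r_l\|^2,\qquad\mathsf E_k:=\sum_{l<k}\sum_i\mathbf E\|A_{i,l}-A_i\|^2.$$

Let $\mathsf S_k$ be the sum of the expected right-hand sides of (4) over iterations $l<k$. All these sums are finite, because the updates have linear growth.

The following result shows that every agent's noise moves the whole network, while the disagreement stays small.

**Proposition 1.** *(i) There is a constant $m_0\ge1$ such that, for every agent $i$ and every interval $I$ with $|I|\ge m_0$,*
$$\sum_{l\in I:\,i_l=i}\Gamma_l^2\ge c|I|.$$

*(ii) For $1/\gamma\le k\le K$,*

$$\mathsf X_k\le Ck\gamma^2\theta_k,\qquad\mathsf X_k+\mathsf S_k+\mathsf R_k\le C\big(1+k(\gamma^2\theta_k)^\alpha\big),\tag{10}$$

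$$\mathsf Q_k\le C\big((1+\mathsf X_k)/\gamma+\mathsf R_k+\mathsf E_k\big).\tag{11}$$

*Proof.* Part (i): Apply (7) to the scalar input $g^\epsilon$ generated by $\epsilon_l=1$ at the wake-ups of $i$ in $I$, and $\epsilon_l=0$ elsewhere. This input equals one on an interval $J$ with $|J|\ge|I|-T$, and it jumps twice. Hence
$$\sum_{l\in I:\,i_l=i}\Gamma_l=\sum_k\bar\psi_k\mathcal Z_k[g^\epsilon]\ge\sum_{k\in J}a_k-C\ge\eta^2\lfloor|J|/T\rfloor-C.$$
For long intervals this is at least $c|I|$. The Cauchy–Schwarz inequality gives the claim.

Part (ii): We repeatedly use that convolution with a summable sequence is bounded on $\ell^2$. Insert
$$\|x_{j,s}-x_{i,l+1}\|\le e_s+e_{l+1}+\sum_{s\le s'\le l}\|y_{s'+1}-y_{s'}\|$$
into (4). Jensen's inequality yields

$$\mathsf S_k\le Ck(\mathsf X_k/k)^\alpha\le C(k+\mathsf X_k).\tag{12}$$

Write $g^\circ_{i,l}=H_i(x_{i,l},A_{i,l})+o_{i,l}$. Before the first wake-up of $i$, the vector $o_{i,l}$ is bounded. Afterwards its norm is at most $C$ times that of the spillover in the agent's last gradient sample. Thus $\sum_{l\le k}\mathbf E\|o_{i,l}\|^2\le C(1+\mathsf S_k)$.

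Step 3 gives $\|A_{i,l+1}-A_{i,l}\|\le C\gamma$. By (5),
$$\|g^\circ_{i,l+1}-g^\circ_{i,l}\|\le C\big(e_l+e_{l+1}+\|y_{l+1}-y_l\|+\gamma+\gamma\|\nabla F(y_l)\|\big)+\|o_{i,l}\|+\|o_{i,l+1}\|.$$
Also $\|g^\circ_{i,l}-H_i(y_l,A_{i,l})\|\le Ce_l+\|o_{i,l}\|$. Substitution into (7) gives

$$\mathsf R_k\le C\big(1+\mathsf X_k+\mathsf S_k+\gamma^2(k+\mathsf Q_k)\big).\tag{13}$$

By the definition of $\Gamma_s$, we have $\|y_l-x_l^\psi\|\le C\gamma\sum_{s<l}\kappa^{l-s}\|\epsilon_s\|$. Combine this with (6) and (9). Since $\|H\|\le C(1+\|\nabla F\|)$ and $\sum_{l=1}^k\theta_l\le2k\theta_k$,
$$\mathsf X_k\le C\gamma^2\sum_{l<k}\mathbf E\big[\|\mathcal Z_l[g^\circ]\|^2+\|\epsilon_l\|^2\big]\le C\gamma^2(k\theta_k+\mathsf Q_k+\mathsf R_k).$$
For small $\bar\gamma$, (12) and (13) then imply

$$\mathsf X_k\le C\gamma^2(k\theta_k+\mathsf Q_k),\qquad\mathsf R_k\le C(k\theta_k+\gamma^2\mathsf Q_k).\tag{14}$$

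Next let $\varepsilon:=\sum_i\|B_i-A_i\|$. We claim that
$$\langle\nabla F(x),H(x,\mathbf B)\rangle\ge c\|\nabla F(x)\|^2-C\varepsilon^2.$$
If $\varepsilon\delta\le1/4$, this follows from the first condition in (5) and Young's inequality. Otherwise it follows from the second, because $\delta\le16\delta^3\varepsilon^2$.

Smoothness of $F$, (8) and (9) now give
$$\sum_{l<k}a_l\mathbf E\|\nabla F(y_l)\|^2\le C\big((1+\mathsf X_k)/\gamma+\mathsf E_k+\sqrt{\mathsf Q_k\mathsf R_k}\big).$$
Since $k\ge1/\bar\gamma\ge T$, every $l<k$ lies within distance $T$ of some $l'<k$ with $a_{l'}\ge\eta^2$. So $\mathsf Q_k$ is at most $C$ times the left-hand side plus $C\mathsf X_k$. Young's inequality proves (11).

Finally, insert (14), $\mathsf E_k\le Ck$ and $1/\gamma\le k$ into (11). This gives $\mathsf Q_k\le C(k\theta_k+\gamma\mathsf Q_k)$, and hence $\mathsf Q_k\le Ck\theta_k$. Now (10) follows from (12)–(14) and $\gamma^2\theta_k\le1$. □

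Consider the refit made by agent $i$ at its $t$-th wake-up. Let $\hat A_i^{(t)}$ be its result, and let $V=\sum(x-\bar x)(x-\bar x)^\intercal$ be the centered Gram matrix of the epoch's decisions. The next lemma shows that these decisions vary in every direction. It requires neither convexity nor convergence of the iterates.

**Lemma 2.** *We have*
$$\mathbf P\big(V\not\succeq c\gamma t\theta_t\mathbf I\big)\le C\Big(e^{-c\gamma t}+\frac{1+t(\gamma^2\theta_t)^\alpha}{\gamma t\theta_t}\Big).$$

*Proof.* This is proved in Appendix A. □

**Lemma 3.** *Let $\Lambda=1$ under (S), and $\Lambda=\ln K$ otherwise. Then*
$$\mathbf E\|\hat A_i^{(t)}-A_i\|^2\le C\Big(e^{-c\gamma t}+\frac{\Lambda}{\gamma t\theta_t}+\gamma^{2\alpha-1}\theta_t^{\alpha-1}\Big).$$

*Proof.* This is proved in Appendix B. □

These estimates yield the main result.

**Theorem 1.** *Under the conditions of this section, let $\nu\in\{0,1,2\}$ be the number of the options (S), (N) that are not used. Then*

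$$\mathcal R_K\le C\Big(\frac{(\ln K)^\nu}{\gamma K}+\gamma\theta+\gamma^{2\alpha-1}\theta^{\alpha-1}\Big).\tag{15}$$

*In particular, for large $K$:*

*(i) If $\alpha>1/2$, the basic method with $\gamma=(\ln^2K/K)^{1/(2\alpha)}$ satisfies $\mathcal R_K\le C(\ln^2K/K)^{1-1/(2\alpha)}$. For $\alpha=1$ this is $C\ln K/\sqrt K$.*

*(ii) For every $\alpha\in(0,1]$, the method with both options, $\gamma=K^{\alpha/2-1}$ and $\theta=K^{1-\alpha}$ satisfies $\mathcal R_K\le CK^{-\alpha/2}$. For $\alpha=1$ this is $C/\sqrt K$.*

*Proof.* At each wake-up, Step 3 and convexity give
$$\|A_{i,k+1}-A_i\|^2\le(1-\gamma)\|A_{i,k}-A_i\|^2+\gamma\|\hat A_i-A_i\|^2.$$
The fit $\hat A_i^{(t)}$ is used for at most $t$ wake-ups, and each value of $A_{i,k}$ is held for at most $T$ iterations. Summing and applying Lemma 3,
$$\mathsf E_K\le\frac C\gamma+C\sum_{t=2^j\le K}\Big(te^{-c\gamma t}+\frac{\Lambda}{\gamma\theta_t}+t\gamma^{2\alpha-1}\theta_t^{\alpha-1}\Big).$$
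The first terms sum to at most $C/\gamma$. The sum of $1/\theta_t$ is at most $C$ under (N), and at most $C\ln K$ otherwise. Since $\theta_t\ge\theta$,
$$\mathsf E_K\le C\big((\ln K)^\nu/\gamma+K\gamma^{2\alpha-1}\theta^{\alpha-1}\big).$$

Smoothness gives $K\mathcal R_K\le C(\mathsf Q_K+\mathsf X_K)$. Apply (10) and (11) with $\theta_K=\theta$. The remaining term is covered by the AM–GM inequality:
$$(\gamma^2\theta)^\alpha\le(\gamma^2\theta)^{\alpha/2}\le\gamma\theta+\gamma^{2\alpha-1}\theta^{\alpha-1}.$$
This proves (15). Parts (i) and (ii) follow by substitution. □

For $\alpha=1$, the spillover term in (15) is $\gamma$, the order of the usual sampling error. Lipschitz spillovers therefore change only the constants.

## IV. Examples and Lower Bounds

One family of problems gives all three lower bounds. Take $n=2$, $d=1$, $p=2$, alternating wake-ups and no delays. Let
$$\mathbf W=\mathbf M^\intercal=\begin{pmatrix}1&0\\8/9&1/9\end{pmatrix},\qquad\ell_1(x;\xi)=\tfrac12x^2+\xi^{(1)}+x\xi^{(2)},\qquad\ell_2=0.$$
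Agent 2 has trivial data. For agent 1, let $A_1=(a,0)^\intercal$ with $a\in[0,1]$, $\mathcal A_1=[0,1]\times\{0\}$ and $A_{1,0}=0$. The noise coordinates are independent, $\zeta^{(2)}$ is a uniform sign, and spillovers affect only $\xi^{(1)}$.

Then $F'(x)=x+a$, and $G_1=x+\zeta^{(2)}+B^{(1)}$ for $B\in\mathcal A_1$. Assumptions 1, 2, 4 and 5 hold uniformly in $a$.

### A. Failure of Private Probes

**Theorem 2.** *Let $\xi^{(1)}=ax_2+\zeta^{(1)}$, which satisfies (4) with $\alpha=\beta=1$. Run DASYAGT with any step sizes, any probe sizes, and any learning rule based on the probes and the differences between probed and unprobed samples. For every $K$, we have $\mathcal R_K\ge1/4$ for $a=0$ or for $a=1$.*

*Proof.* A probe by agent 1 leaves $x_2$ unchanged, so the sample differences do not involve $a$. The adaptive gradient does not involve $\xi^{(1)}$. Hence the law of the iterates is the same for both values of $a$. Now use $x^2+(x+1)^2\ge1/2$. □

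### B. Sharpness of the Spillover Term

**Theorem 3.** *Fix $\alpha\in(0,1)$. For every sufficiently small $\gamma$, there is a problem in the family, with a memoryless spillover and $\beta=16$, on which PASYAGT without (N) satisfies*
$$\mathcal R_K\ge c\min\{1,\gamma^{2\alpha-1}\}\qquad\text{for all }K.$$
*For $\alpha\le1/2$, the problem does not depend on $\gamma$.*

*Proof.* Let $R\ge10$ be a constant chosen below, and let $a=\min\{1,\gamma^{\alpha-1/2}\}/(2R)$. Take $\zeta^{(1)}=0$ and
$$\xi^{(1)}=ax_1-\operatorname{clip}\big(2ax_1,\,|4(x_1-x_2)|^\alpha\big),$$
where $\operatorname{clip}(\cdot,b)$ projects onto $[-b,b]$. We show that, with probability at least $1/2$, all fits of agent 1 are zero.

Define $U_1=0$ and $U_{s+1}=(1-\gamma)U_s-\sqrt\gamma\,\zeta_s^{(2)}$, indexed by the wake-ups of agent 1. While its fits are zero, its decision at wake-up $s$ is $\sqrt\gamma U_s\in[-1,1]$. The gap $d_s=x_1-x_2$ at that sample satisfies
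$$d_{s+1}=d_s/9-\gamma(\sqrt\gamma U_s+\zeta_s^{(2)}).$$
Hence $|d_s|\le9\gamma/4$. Moreover, $|d_{s+1}|\ge\gamma/4$ whenever $\sqrt\gamma|U_s|\le1/2$, and for small $\gamma$ this holds if $|U_{s+1}|\le R$.

The clipping is therefore inactive when $|U_s|\le R$. It follows that
$$\xi^{(1)}=a\sqrt\gamma(-U_s+E_s),\qquad|E_s|\le2|U_s|\mathbb 1_{\{|U_s|>R\}}\le2U_s^2/R.$$
By Cauchy–Schwarz, the slope of $\xi^{(1)}$ is nonpositive in every epoch with $\sum E_s^2\le\sum(U_s-\bar U)^2$. Such an epoch leaves the fit at zero.

The moments of $U_s$ are bounded uniformly in $s$ and $\gamma$, with $\mathbf EU_s=0$ and $\mathbf EU_s^4\le3$. Also $\mathbf EU_s^2\ge1/3$ once $\gamma s$ is large. Since $U_{s+l}-(1-\gamma)^lU_s$ is independent of $U_s$,
$$|\operatorname{Cov}(U_s^j,U_{s+l}^j)|\le C(1-\gamma)^l,\qquad j=1,2,4.$$
Consider an epoch ending at $t>C_2/\gamma$, with $C_2$ large. By Chebyshev's inequality, with probability at least $1-C/(\gamma t)$ its averages satisfy
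$$|\bar U|\le1/4,\qquad\overline{U^2}\ge1/4,\qquad\overline{U^4}\le4.$$
The epoch then leaves the fit at zero, because $16/R^2\le3/16$. Choose $C_2$ so that these failure probabilities sum to at most $1/4$ over dyadic $t$.

For the earlier epochs, summation by parts gives $|U_s|\le2\sqrt\gamma\max_{l<s}|\sum_{j\le l}\zeta^{(2)}_j|$. Kolmogorov's inequality yields
$$\mathbf P\Big(\max_{s\le C_2/\gamma}|U_s|>R\Big)\le4C_2/R^2.$$
Choose $R$ so that this is at most $1/4$. Outside this event, $E_s=0$ throughout those epochs.

All fits thus vanish with probability at least $1/2$. Using $(x+a)^2\ge a^2/2-x^2$ and $\mathbf EU_s^2\le1$, we obtain $\mathcal R_K\ge a^2/4-\gamma$. Since $\alpha<1$, this exceeds $a^2/8$ for small $\gamma$. □

### C. Optimality of the Rate

The last bound adapts the known argument from dynamic pricing [16], [17] to the criterion (2).

**Theorem 4.** *Let $\zeta^{(1)}\sim\mathcal N(0,1)$, with no spillover. Every method that draws at most two samples per iteration, at the decisions counted in (2), has $\mathcal R_K\ge1/(16\sqrt K)$ for $a=0$ or for $a=K^{-1/4}$.*

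*Proof.* Put $Y=\sum_{k=1}^Kx_{1,k}^2$ and $a=K^{-1/4}$. We may assume $\mathbf E_0Y\le\sqrt K/16$. Then $\mathbf P_0(Y>\sqrt K/4)\le1/4$, and the chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_a)\le a^2\mathbf E_0Y\le1/16$.

By Pinsker's inequality, $\mathbf P_a(Y\le\sqrt K/4)\ge1/2$. On this event,
$$\sum_k(x_{1,k}+a)^2\ge(a\sqrt K-\sqrt Y)^2\ge\sqrt K/4.\qquad□$$

## V. Conclusion

Under spillovers, private probes can miss the effect that matters in (1), whereas regression along the iterates of gradient tracking recovers it. The unperturbed method tolerates exactly the exponents $\alpha>1/2$, and the method with both options has the optimal rate for $\alpha=1$.

Optimality here concerns the dependence on $K$. The constants inherit the exponential dependence on $n$, $T$ and $D$ from [7]. For $\alpha<1$ we do not claim optimality among all methods, since an additional protocol could make the agents deploy identical decisions in agreed phases. Maps that are nonlinear at consensus remain open.

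## Appendix

### A. Proof of Lemma 2

Bounding a Gram matrix block by block is a standard device in system identification [18]. Here we choose, in each block, a linear combination of decisions that cancels the predicted drift exactly.

We may assume that $\gamma t$ exceeds a large constant, since otherwise the bound is trivial. Let $\lambda\in(0,1)$ be small. Constants do not depend on $\lambda$ until it is fixed in Step 4. Take $\bar\gamma\le\lambda/m_0$, and put
$$m=\lceil\lambda/\gamma\rceil,\qquad\varsigma^2=\gamma^2m\theta_t.$$
Then $m\ge m_0$ and $\lambda\le\gamma m\le2\lambda$.

*Step 1: Blocks.* The $s$-th wake-up of any agent lies in $[s-1,Ts-1]$. The epoch therefore spans at least $t/2$ iterations inside $[t/2,Tt-1]$. On this span, $\theta_{l+1}$ is within constant factors of $\theta_t$, and the whole network makes at most $C$ refits. So the span contains $N\ge c\gamma t$ disjoint deterministic blocks of length $(2d+3)Tm$ with no refit.

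Fix such a block $I$, starting at $j$. Split it into $2d+3$ segments of length $Tm$. From the $r$-th odd segment choose a set $J_r$ of $m$ wake-ups of agent $i$, for $r=1,\dots,d+2$. Call the even segments *gaps*.

*Step 2: Cancelling the drift.* Since no refit occurs, $\mathbf A_l$ is $\mathcal F_j$-measurable for $l\in I$. So is the sequence
$$\hat y_j=y_j,\qquad\hat y_{l+1}=\hat y_l-\gamma a_lH(\hat y_l,\mathbf A_l).$$
For a unit vector $\pi\in\mathbb R^{d+2}$ and any sequence $v$, define
$$\mathcal C(v):=\sum_r\frac{\pi_r}m\sum_{l\in J_r}v_{l+1}.$$
Choose an $\mathcal F_j$-measurable $\pi$ with $\sum_r\pi_r=0$ and $\mathcal C(\hat y)=0$. This is possible because these are $d+1$ homogeneous equations in $d+2$ unknowns. Cauchy–Schwarz gives

$$m\,\mathcal C(v)\mathcal C(v)^\intercal\preceq\sum_r\sum_{l\in J_r}v_{l+1}v_{l+1}^\intercal.\tag{16}$$

Let $U:=\mathcal C(x_{i,\cdot})$. As $\mathcal C$ annihilates constants, (16) implies

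$$V\succeq m\sum_{\text{blocks}}UU^\intercal.\tag{17}$$

*Step 3: The noise is not cancelled.* Put $Y_l:=-\gamma\sum_{s=j}^{l-1}\Gamma_s\epsilon_s$, $Y^*:=\max_{l\in I}\|Y_{l+1}\|$ and $Z:=\mathcal C(Y)$. Then
$$Z=-\gamma\sum_{s\in I}\omega_s\Gamma_s\epsilon_s$$
with $\mathcal F_j$-measurable coefficients $\omega_s$. On the gap preceding $J_r$ we have $\omega_s=\pi_r+\dots+\pi_{d+2}$.

Some $|\pi_r|$ is at least $(d+2)^{-1/2}$, and $\pi_r$ is a difference of consecutive tail sums. The full and the empty tail sums vanish. Hence $|\omega_s|\ge\frac12(d+2)^{-1/2}$ on some entire gap. Applying (8) and Proposition 1(i) to this gap,
$$\mathbf E[ZZ^\intercal|\mathcal F_j]\succeq c\gamma^2m\theta_t\sum_{i'}\Sigma_{i'}\succeq c\varsigma^2\mathbf I.$$

The Burkholder–Davis–Gundy inequality and (8) give $\mathbf E[(Y^*)^4|\mathcal F_j]\le C\varsigma^4$. Also $\|Z\|^2\le(d+2)(Y^*)^2$. For $\chi:=\mathbb 1_{\{Y^*\le R_0\varsigma\}}$, it follows that $\mathbf E[(1-\chi)\|Z\|^2|\mathcal F_j]\le C\varsigma^2/R_0^2$. We can thus fix constants $R_0,c_0>0$ with

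$$\mathbf E[\chi ZZ^\intercal|\mathcal F_j]\succeq8c_0\varsigma^2\mathbf I.\tag{18}$$

*Step 4: The remainder.* Let $\Delta^*:=\max_{l\in I}\|y_{l+1}-\hat y_{l+1}-Y_{l+1}\|$. By (9) and the Lipschitz continuity of $H$,
$$\Delta^*\le C\lambda(Y^*+\Delta^*)+\gamma\sum_{l\in I}\|r_l\|.$$
For small $\lambda$, the term $C\lambda\Delta^*$ can be absorbed. Since $U-Z=\mathcal C(y-\hat y-Y)+\mathcal C(x_{i,\cdot}-y)$, (16) gives
$$\frac{\chi\|U-Z\|^2}{\varsigma^2}\le C\lambda^2R_0^2+\Upsilon_I,\qquad\Upsilon_I:=\frac C{\lambda^2\theta_t}\sum_{l\in I}\big(\|r_l\|^2+e_{l+1}^2\big).$$
Now fix $\lambda$ so that also $C\lambda^2R_0^2\le c_0$.

*Step 5: Summation.* The matrices $\chi ZZ^\intercal/\varsigma^2$ are bounded. By (18) and the Azuma–Hoeffding inequality for each entry,
$$\sum_{\text{blocks}}\chi ZZ^\intercal\succeq6c_0N\varsigma^2\mathbf I$$
except with probability $Ce^{-cN}$.

Apply (10) at the end of the epoch, where $t\le k\le Tt$. Markov's inequality gives
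$$\mathbf P\Big(\sum_I\Upsilon_I>c_0N\Big)\le C\,\frac{1+t(\gamma^2\theta_t)^\alpha}{\gamma t\theta_t}.$$
Outside these two events, use $UU^\intercal\succeq\chi(\frac12ZZ^\intercal-\|U-Z\|^2\mathbf I)$ in (17). We obtain
$$V\succeq c_0mN\varsigma^2\mathbf I\succeq c_0\lambda^2N\theta_t\mathbf I\succeq c\gamma t\theta_t\mathbf I.\qquad□$$

### B. Proof of Lemma 3

Let $\Omega:=\{V\succeq c\gamma t\theta_t\mathbf I\}$. We may again assume that $\gamma t$ is large, so that $V\succeq\mathbf I$ on $\Omega$. Off $\Omega$, the error is bounded by the diameter of $\mathcal A_i$, and Lemma 2 applies.

Number the epoch's records $(x_s,q_s)$, and write $q_s=A_ix_s+\zeta_s+\sigma_s$, where $\sigma_s$ is the spillover. Let $\Phi$ have rows $\varphi_s^\intercal=(1,(x_s-x_1)^\intercal)$, and let $\Pi$ be the orthogonal projector onto its column space. Let $X$, $\Xi$ and $S$ have rows $(x_s-\bar x)^\intercal$, $(\zeta_s-\mathbf E\zeta_s)^\intercal$ and $\sigma_s^\intercal$.

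The transposed error of the slope is $V^{-1}X^\intercal(\Pi\Xi+S)$. Projection onto $\mathcal A_i$ does not increase it, so on $\Omega$,

$$\|\hat A_i^{(t)}-A_i\|^2\le\frac{C(\|\Pi\Xi\|^2+\|S\|^2)}{\gamma t\theta_t}.\tag{19}$$

By (4) and (10), $\mathbf E\|S\|^2\le C(1+t(\gamma^2\theta_t)^\alpha)$. It remains to show that $\mathbf E[\mathbb 1_\Omega\|\Pi\Xi\|^2]\le C\Lambda$.

Under (S), the epoch's second samples are first used in the refit that ends it. Spillovers depend on the past only through decisions. Hence $\Xi$ is independent of $\Pi$, and $\mathbf E\|\Pi\Xi\|^2\le(d+1)\operatorname{tr}\operatorname{Cov}(\zeta)$.

Without (S), we use the argument of Lai and Wei [19]. Put
$$P_s=\mathbf I+\sum_{l\le s}\varphi_l\varphi_l^\intercal,\qquad N_s=\sum_{l\le s}\varphi_l(\zeta_l-\mathbf E\zeta_l)^\intercal,\qquad L_s=\operatorname{tr}(N_s^\intercal P_s^{-1}N_s).$$
The vector $\varphi_s$ is determined before $\zeta_s$ is drawn, and $P_s\succeq P_{s-1}$. Therefore
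$$\mathbf EL_s-\mathbf EL_{s-1}\le C\,\mathbf E[\varphi_s^\intercal P_s^{-1}\varphi_s]\le C\,\mathbf E\ln\frac{\det P_s}{\det P_{s-1}}.$$
By (10), $\mathbf E\|x_s-x_1\|^2\le CK\mathsf X_K\le CK^2$. Summation and Jensen's inequality give $\mathbf EL_{t/2}\le C\ln K$.

On $\Omega$, every $(v_0,v)\in\mathbb R\times\mathbb R^d$ satisfies
$$\sum_s\big(v_0+v^\intercal(x_s-x_1)\big)^2\ge\max\{v_0^2,v^\intercal Vv\}\ge\tfrac12(v_0^2+\|v\|^2).$$
Thus $P_{t/2}\preceq3\Phi^\intercal\Phi$, and so $\|\Pi\Xi\|^2\le3L_{t/2}$. Substitution into (19) proves the lemma. □
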